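# Minimax Rates for Kernel Regression under Gaussian Noise with Random Means and Variances

Claude

*Autonomous unpublished manuscript*

**Abstract** A standard argument for support vector machines regression (SVMR) is that its $\varepsilon$-insensitive loss suits Gaussian noise whose mean and variance are random. We find the optimal learning rate in this noise model. The mean lies in $[-\varepsilon,\varepsilon]$, and the standard deviation is at most $\tau$ with probability at least $q$. Their joint law is otherwise unknown and may depend on the input. The signal lies in the unit ball of a reproducing kernel Hilbert space with covering exponent $0<s<2$, and the $\varepsilon$-insensitive error is measured in probability. In the worst case over such kernels and over input distributions, we determine the sample complexity up to factors independent of $\varepsilon\le 1/2$, $\tau\le1$, $q$ and the accuracy, except for a logarithm in one range when $s=1$. The rate has a phase transition at $s=1$. When $\varepsilon\le\tau$, SVMR with any deterministic tube width and regularization parameter needs, in the worst case, at least of order $q^{-2/3}$ times the optimal number of samples.

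**Keywords** Support vector machines regression · Noise model · Minimax learning rates · Heteroskedasticity · Reproducing kernel Hilbert spaces

**Mathematics Subject Classification** 68T05 · 62G08 · 62C20

## 1 Introduction

Let $K$ be a Mercer kernel on a compact subset $X$ of a Euclidean space, with reproducing kernel Hilbert space $\mathcal H_K$. Given samples $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$, SVMR [17] computes

$$f_{\mathbf z,\lambda}:=\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^mV\big(y_i-f(x_i)\big)+\lambda\|f\|_K^2\Big\}\tag{1.1}$$

with the loss $V(u)=|u|_\varepsilon:=\max\{|u|-\varepsilon,0\}$. Tong, Chen and Peng [16] derived learning rates for this scheme. They motivated the loss by a result of Pontil, Mukherjee and Girosi [13], according to which it is the negative log-likelihood of a Gaussian noise with random mean and random variance. That result concerns one particular mixing law. It does not say how well one can learn when the mixing law is unknown, or whether SVMR is then optimal. This paper answers both questions.

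The samples are independent copies of

$$y=f_0(x)+t+\sigma\xi ,\tag{1.2}$$

where $\|f_0\|_K\le1$ and $\xi$ is a standard normal variable independent of $(x,t,\sigma)$. We assume only that $|t|\le\varepsilon$ and $\mathrm{Prob}\{\sigma\le\tau\mid x\}\ge q$. Neither $t$ nor $\sigma$ is observed. The noise may be asymmetric, may have no moments, and may change arbitrarily with $x$.

The signals $F+\varepsilon$ and $F-\varepsilon$ can produce identical data, so an error of size $\varepsilon$ is unavoidable. Our goal is therefore to bound

$$\mathcal R(f_{\mathbf z},\Delta):=\mathrm{Prob}_{\mathbf z,x}\big\{|f_{\mathbf z}(x)-f_0(x)|_\varepsilon>\Delta\big\},\tag{1.3}$$

where $f_{\mathbf z}$ is an estimator and $x$ is a new input.

Let $s$ be the covering exponent of $\mathcal H_K$, as in [16]. Put $v:=\max\{\varepsilon,\tau\}$, $w:=\max\{v,q^{1/(2+s)}\Delta\}$, and

$$m_*(\Delta):=\Delta^{-s}q^{-4/3}\times\begin{cases}(\tau/\Delta)^2+\min\{\varepsilon/\Delta,\,1/q\}^{2/3},&\Delta\le v,\\[1mm](w/\Delta)^{2(1-s)_+/3},&\Delta>v.\end{cases}\tag{1.4}$$

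For $\varepsilon\le1/2$, $\tau\le1$ and small $\Delta$, we prove three results.

- A constant multiple of $m_*(\Delta)$ samples brings (1.3) below any fixed level, for every such kernel and every input distribution. The estimator does not know $\tau$, $q$ or $\Delta$ (Theorem 4.1).
- For $0<s<2$ there is a kernel, of dyadic Sobolev type, for which every estimator needs this many samples on some input distribution. If $s=1$ and $\Delta>v$, the lower bound loses a power of $\log(e/q)$ (Theorem 5.1).
- For the same kernel, (1.1) needs at least of order $\Delta^{-s}q^{-2}(1+\tau^2/\Delta^2)$ samples, for every deterministic $\lambda$ and every even convex Lipschitz loss (Theorem 5.2).

Our estimator is not claimed to be computationally efficient.

Error analyses of SVMR such as [15, 16] bound the excess risk through a variance-expectation condition and do not address optimality in (1.2). The closest earlier work concerns the estimation of one common mean from Gaussians with unknown variances, a problem posed in [5]. Liang and Yuan [10] introduced the condition that a given number of variances are small, and proved lower bounds with two-component mixtures. Estimators combining medians with modal intervals were studied in [9, 12]. Compton and Valiant [7] matched the lower bounds up to logarithms by comparing counts in mirrored intervals; see also [8]. Compton and Schramm [6] treat linear regression. In these models the unknown is finite dimensional and the noise is centered. Formally setting $s=\varepsilon=0$ and $w=\tau$ in (1.4) gives the rates of [7, 10].

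Two features of (1.4) have no counterpart there. Random means raise the cost of the unknown variances from $q^{-4/3}$ to as much as $q^{-2}$. Also, for $\Delta>v$ the covering numbers at two different scales compete, which causes the transition at $s=1$.

We borrow the mirrored counts from [7] and the two-component mixture from [10]. Building estimators from tests is classical [2]. The use of an output outside the hypothesis class to obtain a sharp approximation constant follows [4], and the weight update comes from [11]. The lower bounds use Skorokhod's idea of stopping a Brownian motion [14], and a second moment argument based on overlaps, as in [1].

Section 2 studies the noise model. Section 3 states the assumptions and defines the estimator. The upper bound is proved in Sect. 4 and the lower bounds in Sect. 5.

## 2 Noise Model and Target Tube

Under (1.2), each label is Gaussian with a mean in the tube $[f_0(x)-\varepsilon,f_0(x)+\varepsilon]$. We allow $\sigma=0$. This representation is far from unique. In particular, an ordinary Gaussian law centered near the edge of the tube can be read as containing many labels of zero variance.

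**Theorem 2.1** *Let $0<\delta\le a\le\varepsilon$. Then $N(0,a^2)$ is the law of $\mu+\sigma\xi$, where $\xi$ is standard normal and independent of $(\mu,\sigma)$, $\mu\in[\delta-2\varepsilon,\delta]$, and $\mathrm{Prob}\{\sigma=0\}\ge\delta/(4a)$.*

*Proof* Let $W$ be a Brownian motion started at $0$. Let $T$ be the minimum of $a^2$ and the exit time from $(\delta-2a,\delta)$. By the strong Markov property, $W_{a^2}$ has the stated form with $\mu=W_T$ and $\sigma^2=a^2-T$.

The process $e^{\pi^2u/(8a^2)}\sin\big(\pi(\delta-W_u)/(2a)\big)$ is a martingale that vanishes at the exit time. Optional stopping gives

$$\frac\delta a\le\sin\frac{\pi\delta}{2a}\le e^{\pi^2/8}\,\mathrm{Prob}\{T=a^2\}.$$

Since $e^{\pi^2/8}<4$, the claim follows. □

Call a symmetric law *$\delta$-admissible* if it is the law of $\mu+\sigma\xi$, with $\xi$ independent of $(\mu,\sigma)$, $\mu\in[\delta-2\varepsilon,\delta]$ and $\mathrm{Prob}\{\sigma\le\tau\}\ge q$. Write $\mathcal I(P)$ for the Fisher information of $P$ for location, and $\varphi_a$ for the density of $N(0,a^2)$.

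**Corollary 2.1** (i) *If $\tau>0$, there is a $0$-admissible $P$ with $\mathcal I(P)\le6q^{4/3}/\tau^2$.*

(ii) *If $0<\Delta\le\varepsilon$ and $q\le1/4$, there is a $\Delta$-admissible $P$ with*

$$\Delta^2\mathcal I(P)\le96\,q^{4/3}\min\{\varepsilon/\Delta,1/q\}^{-2/3}.$$

*Proof* Let $P$ have density $(1-p)\varphi_S+p\varphi_a$, where $0<p\le1$ and $S=ap^{-2/3}$. If $p\le1/2$, the inequality $\varphi_a/\varphi_S\le S/a$ yields

$$\mathcal I(P)\le2\int\frac{(\varphi_S')^2}{\varphi_S}+4p^2\int\frac{(\varphi_a')^2}{\varphi_S}\le\frac2{S^2}+\frac{4p^2S}{a^3}=\frac{6p^{4/3}}{a^2}.$$

If $p>1/2$, the final bound still holds, since $\mathcal I(P)\le a^{-2}$ by convexity.

For (i), take $a=\tau$ and $p=q$. For (ii), take $a=\min\{\varepsilon,\Delta/(4q)\}$ and $p=4qa/\Delta$, and apply Theorem 2.1 to the component $\varphi_a$. □

The upper bound uses the following properties of a single Gaussian component.

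**Lemma 2.1** *Let $Y=d+\sigma\xi$ with fixed $d,\sigma\ge0$, and let $\gamma>0$. For $0\le a<b\le\infty$, put*

$$H(a,b):=\mathrm{Prob}\{Y\in[a,b]\}-\mathrm{Prob}\{-Y\in[a,b]\}.$$

(i) *$H(a,b)\ge0$. If $d\ge\gamma$, then $H(0,\infty)\ge\mathrm{Prob}\{|\sigma\xi|\le\gamma\}$.*

(ii) *If $d>0$ and $d+\sigma\le b$, then $H(0,b)\ge\frac1{11}\min\{1,d/\sigma\}$.*

(iii) *Let $I$ be an interval of length $u$. If $u\ge2\gamma$ or $\mathrm{dist}(d,I)\ge\gamma$, then $\mathrm{Prob}\{Y\in I\}\le\frac u{2\gamma}\mathrm{Prob}\{|\sigma\xi|\le\gamma\}$.*

*Proof* The case $\sigma=0$ is immediate. Otherwise, the density of $Y$ at $-y$ is $e^{-2yd/\sigma^2}$ times its density at $y$, and $H(0,\infty)=\mathrm{Prob}\{|\sigma\xi|\le d\}$. This gives (i). Integrating only over $[d+\sigma/2,d+\sigma]$ gives

$$H(0,b)\ge\mathrm{Prob}\{1/2\le\xi\le1\}\,(1-e^{-d/\sigma}),$$

which implies (ii). Part (iii) holds because the density is symmetric about $d$ and decreases away from it. □

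## 3 Definitions and Assumptions

Throughout, $0\le\varepsilon\le1/2$, $0\le\tau\le1$, $0<q\le1$ and $0<\Delta\le1$. The input distribution $\rho_X$ is arbitrary. Let $\mathcal B_1$ be the unit ball of $\mathcal H_K$, and let $\mathcal N(\gamma)$ be its covering number at radius $\gamma$ in $C(X)$. We use three assumptions.

**A1** The samples follow (1.2) with $f_0\in\mathcal B_1$.

**A2** There are $s,c_s>0$ such that $\log\mathcal N(\gamma)\le c_s\gamma^{-s}$ for all $\gamma>0$.

**A3** Almost surely, $|t|\le\varepsilon$, $\sigma\geq0$ and $\mathrm{Prob}\{\sigma\le\tau\mid x\}\ge q$.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $s$ and $c_s$. Note from (1.4) that

$$m_*(\Delta)\ge\Delta^{-s}/q.\tag{3.1}$$

Fix $0<\eta<1$ and put $\alpha:=\eta/42$. We describe the estimator for a sample of size $2m$. The first half selects a family of tubes, and the inputs of the second half are used to find a function that passes through them. For $j\ge0$, let $G_j$ be a minimal $2^{-j}$-net of $\mathcal B_1$.

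**Definition 3.1** A *test of level $j$* consists of

- a set $B=\{g_1-g_2>2\varepsilon+6\cdot2^{-i}\}$, with $0\le i\le j$ and $g_1,g_2\in G_i$;
- a function $\psi=g_3+k$, with $g_3\in G_j$ and $k\in2^{-j}\mathbb Z\cap[-4,4]$;
- a window $[a,b]$, with $a<b$ in $(2^{-j}\mathbb Z\cap[0,4])\cup\{\infty\}$.

Its counts are

$$N^\pm:=\#\{i\le m:\ x_i\in B,\ \pm(y_i-\psi(x_i))\in[a,b]\}.$$

Let $n_j$ be the number of tests of level $j$, and put $L_j:=\log(2^{j+5}n_j/\eta)$. The test *refutes* $g\in\mathcal B_1$ if

$$g+\varepsilon\le\psi\text{ on }B\quad\text{and}\quad\sqrt{N^+}-\sqrt{N^-}>2\sqrt{L_j},$$

or if $g-\varepsilon\ge\psi$ on $B$ and $\sqrt{N^-}-\sqrt{N^+}>2\sqrt{L_j}$. Let $\mathcal C$ be the set of $g\in\mathcal B_1$ refuted by no test.

By A2, $L_j\lesssim2^{js}/\eta$. For a given $m$, only finitely many tests can refute anything.

**Definition 3.2** Let $j_*$ be the largest $j\geq0$ with $c_s2^{js}+\log(j+1)\le\alpha^2m$. A *tube* is a map

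$$I(x)=[g(x)-\varepsilon-r,\ g(x)+\varepsilon+r],\qquad g\in G_{j_*},\quad r\in\{2^{-j}:0\le j\le j_*\}.$$

It is *safe* if $g$ is within uniform distance $2^{-j_*}$ of some member of $\mathcal C$, and

$$\#\{i\le m:|g(x_i)-g'(x_i)|>2\varepsilon+r\}\le\alpha^2m\qquad\text{for all }g'\in\mathcal C.$$

There are at most $e^{\alpha^2m}$ tubes.

**Definition 3.3** Give each safe tube weight one. For $k=1,\dots,m$, do the following.

1. For each $x$, let $h_k(x)$ be the smallest point maximizing the total weight of the intervals $I(x)$ that contain it.
2. Double the weight of each tube with $h_k(x_{m+k})\notin I(x_{m+k})$.

The estimator $f_{\mathbf z}(x)$ is the lower median of $h_1(x),\dots,h_m(x)$. If $j_*$ does not exist or no tube is safe, put $f_{\mathbf z}=0$.

## 4 Main Results

If $N$ is a sum of independent Bernoulli variables, then

$$\mathrm{Prob}\big\{|\sqrt N-\sqrt{\mathbb EN}|>\sqrt L\big\}\le2e^{-L}.\tag{4.1}$$

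This follows from Chernoff's bound and the inequality $a\log(a/\mu)-a+\mu\ge(\sqrt a-\sqrt\mu)^2$.

In this section, $\gamma$ is the power of two with $\Delta/64<\gamma\le\Delta/32$.

**Proposition 4.1** *Assume* A1–A3 *and $m\ge C\eta^{-3}m_*(\Delta)$, with $C=C(s,c_s)$ large enough. With confidence $1-\eta/4$, we have $f_0\in\mathcal C$ and*

$$\#\{i\le m:|g(x_i)-f_0(x_i)|>2\varepsilon+8\gamma\}\le\alpha^2m\qquad\text{for all }g\in\mathcal C.\tag{4.2}$$

*Proof* Condition on the inputs. By (4.1), with confidence $1-\eta/4$, both counts of every test of every level $j$ satisfy $|\sqrt{N^\pm}-\sqrt{\mathbb EN^\pm}|\le\sqrt{L_j}$. We work on this event. Lemma 2.1(i) and its mirror image show that $f_0$ is not refuted.

Let $g\in\mathcal B_1$ violate the inequality in (4.2). We must refute it. By symmetry, assume that $f_0-g>2\varepsilon+8\gamma$ at more than $\alpha^2m/2$ inputs. Let $\tilde f,\tilde g$ be the approximants of $f_0,g$ in the $\gamma$-net, and put

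$$B=\{\tilde f-\tilde g>2\varepsilon+6\gamma\}.$$

This set contains $n\ge\alpha^2m/2$ inputs, and $g+\varepsilon<f_0-\varepsilon-4\gamma$ on it.

All tests below use this $B$ and satisfy $g+\varepsilon\le\psi\le f_0-\varepsilon$ on $B$. Put $p^\pm=\mathbb EN^\pm/n$. By Lemma 2.1(i), every Gaussian component contributes nonnegatively to $p^+-p^-$.

Define the *strength* of a test as $(p^+-p^-)^2/p^+$. Since

$$\sqrt{p^+}-\sqrt{p^-}\ge\frac{p^+-p^-}{2\sqrt{p^+}},$$

a test of level $j$ refutes $g$ once its strength exceeds $64L_j/n$. It is therefore enough to find a test with

$$2^{-js}\times\text{strength}\ \gtrsim\ 1/m_*(\Delta).\tag{4.3}$$

Let $\bar P$ be the average of the conditional laws of $(x_i,t_i,\sigma_i,\xi_i)$ over the $n$ indices with $x_i\in B$. Put $\beta:=\bar P\{|\sigma\xi|\le\gamma\}>0$.

*Tests at scale $\gamma$.* Take $\psi=\tilde f-k$, where $k\in\gamma\mathbb Z\cap[\varepsilon+2\gamma,\varepsilon+3\gamma)$. Then

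$$d:=f_0(x)+t-\psi(x)\in[\gamma,\,2\varepsilon+4\gamma].$$

By Lemma 2.1(i), the window $[0,\infty]$ has strength at least $\beta^2$. Put $\tau'=\max\{\tau,\gamma\}$ and $\varepsilon'=\max\{\varepsilon,\gamma\}$. By A3, one of two cases occurs.

In the first case, $\bar P\{\sigma\le\tau,\ d\le\tau'\}\ge q/2$. Take a window $[0,b]$ with $2\tau'\le b\le3\tau'$. Lemma 2.1(ii) and (iii) give $p^+-p^-\gtrsim q\gamma/\tau'$ and $p^+\lesssim\beta\tau'/\gamma$. The larger of the two strengths is at least a constant times

$$(\beta^2)^{1/3}\Big(\frac{q^2\gamma^3}{\beta\tau'^3}\Big)^{2/3}=q^{4/3}\frac{\gamma^2}{\tau'^2}.$$

In the second case, $\bar P\{\sigma\le\tau,\ d>\tau'\}\ge q/2$. Take a window $[0,b]$ with $4\varepsilon+8\gamma\le b\le4\varepsilon+9\gamma$. Now $p^+-p^-\gtrsim q$ and $p^+\lesssim\min\{1,\beta\varepsilon'/\gamma\}$. The larger strength is at least a constant times

$$\max\Big\{q^2,\ (\beta^2)^{1/3}\Big(\frac{q^2\gamma}{\beta\varepsilon'}\Big)^{2/3}\Big\}=q^{4/3}\min\{\varepsilon'/\gamma,1/q\}^{-2/3}.$$

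These estimates prove (4.3) if $\Delta\le v$, if $s\ge1$, or if $w>\gamma/4$.

*A test at scale $w$.* It remains to treat $s<1$ and $w\le\gamma/4$. Let $\bar w\in[w,2w)$ be a power of two, and let $\bar f$ be the approximant of $f_0$ in the $\bar w$-net. Take $\psi=\bar f-2\gamma$ and the window $[2\gamma-3\bar w,2\gamma+3\bar w]$. Then $N^+$ counts labels within $3\bar w$ of $\bar f$, and $N^-$ counts labels within $3\bar w$ of $\bar f-4\gamma$.

Every mean $f_0+t$ is within $2\bar w$ of $\bar f$. A component with $\sigma\le\tau$ therefore gives probability more than $2/3$ to the first interval. The two intervals are disjoint, so $p^+-p^-\ge q/3$. The second interval is at distance at least $\gamma$ from every mean, so $p^-\le3\beta\bar w/\gamma$ by Lemma 2.1(iii). Hence the left side of (4.3) is at least a constant times

$$\min\{qw^s,\ q^2\gamma w^{s-1}/\beta\}.$$

For the earlier test with window $[0,\infty]$, it is at least $\beta^2\gamma^s$.

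The inequality $w\ge q^{1/(2+s)}\Delta$ is equivalent to $qw^s\ge1/m_*(\Delta)$. Moreover,

$$(\beta^2\gamma^s)^{1/3}\big(q^2\gamma w^{s-1}/\beta\big)^{2/3}=q^{4/3}\gamma^s(\gamma/w)^{2(1-s)/3}\asymp1/m_*(\Delta).$$

So one of these two tests satisfies (4.3). □

An arbitrary member of $\mathcal C$ may be at distance $2\varepsilon$ from $f_0$. The next lemma reduces this to $\varepsilon$.

**Lemma 4.1** *Fix the first half of the sample. Suppose that $\rho_X\{x:I(x)\cap I'(x)=\emptyset\}\le\theta^2$ for all safe tubes $I,I'$. Then every safe tube $I$ satisfies*

$$\mathbb E\,\rho_X\{x:f_{\mathbf z}(x)\notin I(x)\}\le3(2\theta+\alpha^2).$$

*Proof* Let $P$ be the normalized weights at the start of round $k$. Let $p(x)$ be the probability that two independent tubes drawn from $P$ are disjoint at $x$.

Let $h$ be the smallest left endpoint such that the intervals strictly to the right of $h$ have weight at most $\sqrt{p(x)}$. By minimality, the intervals contained in $[h,\infty)$ have positive weight, at least $\sqrt{p(x)}$. They are disjoint from every interval strictly to the left of $h$, so the latter have weight at most $\sqrt{p(x)}$. Thus $h$, and hence $h_k(x)$, misses weight at most $2\sqrt{p(x)}$.

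Since $\int2\sqrt p\,d\rho_X\le2\theta$, the expected total weight grows by a factor at most $1+2\theta$ in each round. If the weight of $I$ is doubled $M_I$ times, then $\mathbb E2^{M_I}\le e^{(\alpha^2+2\theta)m}$. Jensen's inequality gives

$$\sum_{k=1}^m\mathbb E\,\rho_X\{h_k\notin I\}=\mathbb EM_I\le\frac{(\alpha^2+2\theta)m}{\log2}.$$

The median lies outside an interval only if at least half of the values do. As $2/\log2<3$, the lemma follows. □

We can now prove the upper bound.

**Theorem 4.1** *Assume* A1–A3*, with any $s>0$. Let $f_{\mathbf z}$ be the estimator of Sect. 3 based on $2m$ samples, which does not depend on $\tau$, $q$ or $\Delta$. There is $C=C(s,c_s)$ such that*

$$m\ge C\eta^{-3}m_*(\Delta)\quad\Longrightarrow\quad\mathcal R(f_{\mathbf z},\Delta)\le\eta.$$

*Proof* By (3.1), for large $C$ we have $2^{-j_*}\le\gamma$ and $2e^{-2\alpha^2m}\le\eta/4$.

Consider two safe tubes, with parameters $(g_1,r_1)$ and $(g_2,r_2)$. Some member of $\mathcal C$ is within $2^{-j_*}\le r_2$ of $g_2$. Hence $|g_1-g_2|\le2\varepsilon+r_1+r_2$ at all but $\alpha^2m$ of the first $m$ inputs, and the tubes meet there. Apply (4.1), with $L=4\alpha^2m$, to the disjointness set of each pair of tubes. With confidence $1-\eta/4$, the hypothesis of Lemma 4.1 holds with $\theta=3\alpha$.

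On the event of Proposition 4.1, the tube with $r=16\gamma$ centered at the approximant of $f_0$ in $G_{j_*}$ is safe. All its points are within $\varepsilon+17\gamma\le\varepsilon+\Delta$ of $f_0$. Therefore

$$\mathcal R(f_{\mathbf z},\Delta)\le\eta/4+\eta/4+3(6\alpha+\alpha^2)\le\eta.\qquad\square$$

## 5 Lower Bounds

Let $0<s<2$. Identify $\Omega=\{0,1\}^{\mathbb N}$ with the Cantor set. A *cylinder of length $j$* is a set of sequences with prescribed first $j$ digits. Put

$$k_s(\omega,\omega'):=\sum_{j\ge0}2^{j(1-2/s)}\,\mathbf 1\{\omega,\omega'\text{ lie in the same cylinder of length }j\}.$$

This is a dyadic analogue of the Sobolev kernel of smoothness $1/s$. On $X=\Omega^2$ we use the Mercer kernel

$$K_s\big((\omega,\tilde\omega),(\omega',\tilde\omega')\big):=k_s(\omega,\omega')+k_s(\tilde\omega,\tilde\omega').$$

**Lemma 5.1** *The kernel $K_s$ satisfies* A2*. If $f$ depends on one coordinate and is constant on cylinders of length $j$, then $\|f\|_{K_s}\le2^{j/s}\|f\|_\infty$.*

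*Proof* A function in $\mathcal H_{k_s}$ is a sum $\sum_jf_j$, where $f_j$ is constant on cylinders of length $j$, with vector of values $\theta_j\in\mathbb R^{2^j}$. Its squared norm is the minimum of $\sum_j2^{j(2/s-1)}\|\theta_j\|_2^2$ over such decompositions. This gives the norm bound.

For A2 we use the standard rounding argument of [3]. It suffices to treat $k_s$. Fix $J\geq0$ and $0<\delta<1/s-1/2$. For a function in the unit ball, round $\theta_j$ toward zero to multiples of $2^{-J/s-\delta|j-J|}$. The total uniform error is $O(2^{-J/s})$.

The resulting integer vector at level $j$ has squared Euclidean norm, and hence $\ell^1$ norm, at most

$$R_j=\big\lfloor2^{j+2(J-j)/s+2\delta|j-J|}\big\rfloor.$$

There are at most $\binom{2^{j+1}+R_j}{R_j}$ such vectors. The logarithm of this number is $O(2^j(1+J-j))$ for $j\le J$. For $j>J$ it is $O\big((1+j-J)2^{J-(2/s-1-2\delta)(j-J)}\big)$. The sum over $j$ is $O(2^J)$, which proves A2. □

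Say that an estimator *fails* if $\mathcal R(f_{\mathbf z},\Delta)\ge1/8$ for some distribution satisfying A1 and A3 with $K=K_s$. From now on $m$ is the full sample size, and $c>0$ is a sufficiently small constant depending only on $s$.

**Proposition 5.1** *If $\Delta\le\min\{v,c\}$ and $m\le c\,m_*(\Delta)$, every estimator fails.*

*Proof* Let $D$ be the largest power of two with $3\Delta D^{1/s}\le1/2$. Partition the first coordinate into $D$ cylinders of equal length, and let $\rho_X$ be uniform on $D$ points, one in each part. Let $F=\pm3\Delta$ on the parts, with independent uniform signs. Generate $y=F(x)+\zeta$, where $\zeta$ has a $\delta$-admissible law $P$ and $0\le\delta\le\min\{\Delta,\varepsilon\}$.

By Lemma 5.1 and the symmetry of $P$, these data satisfy A1 and A3 for both signals $F\pm(\varepsilon-\delta)$. A value within $\varepsilon+\Delta$ of both signals is within $2\Delta$ of $F$, and so has the sign of $F$. It thus suffices to show that any guess of the sign of $F(x)$ is wrong with probability at least $1/4$. This holds if flipping one sign changes the law of $\mathbf z$ by at most $1/2$ in total variation.

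By subadditivity of the squared Hellinger distance, the square of this total variation is at most

$$\frac mD\min\{2,\ 9\Delta^2\mathcal I(P)\}.$$

Recall that $D\asymp\Delta^{-s}$. Corollary 2.1(i) now gives the first term in the first line of (1.4), which dominates if $\varepsilon\le\tau$. If $\varepsilon>\tau$, then $\Delta\le\varepsilon$, and Corollary 2.1(ii) gives the second term when $q\le1/4$. When $q>1/4$, that term contributes $O(\Delta^{-s})$ to $m_*$, and we use $\zeta=0$, $\delta=0$ and the bound $2m/D$. □

For $\Delta>v$, the accurate labels have to be hidden by fluctuations of the signal itself at finer scales. Put $\ell:=\log(e/q)$ if $s=1$ and $\Delta>v$, and $\ell:=1$ otherwise.

**Proposition 5.2** *If $v<\Delta\le c/\ell$ and $m\le c\,m_*(\Delta)/\ell^{5/3}$, every estimator fails.*

*Proof* *Step 1: a random signal.* Choose powers of two $A$ and $b$, depending only on $s$, as follows.

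- If $s>1$, take $b=2A$ with $b^{1/s}\le A/2$.
- If $s=1$, take $b=A=2$.
- If $s<1$, take $b=A/2$ with $b^{1/s}\ge2A$.

Note that $0<w\le\Delta$. Let $J\geq0$ be the least integer with $h:=\Delta A^{-J}\le w$. For $s\ge1$, put $b_1=\dots=b_J=b$. For $s<1$, let $J'\le J$ be the largest integer with $b^{J'}\le A^{sJ}$, and put $b_k=1$ for $k\le J-J'$ and $b_k=b$ afterwards. With $N_k=b_1\cdots b_k$, we have

$$\sum_{k=1}^JA^{-k}N_k^{1/s}\lesssim\ell,\qquad\frac{A^J}{N_J}\lesssim\begin{cases}2^{-J},&s>1,\\(\Delta/w)^{1-s},&s\le1.\end{cases}\tag{5.1}$$

Indeed, for $s>1$ the terms of the sum decrease geometrically. For $s<1$ they decrease geometrically and then increase geometrically to at most $1$. For $s=1$ the sum is $J$, and $J+1\lesssim\ell$ because $w\ge q^{1/3}\Delta$.

Partition $\Omega$ into $D$ cylinders of equal length. A *cell* is the product of one of these cylinders with itself. Let $\rho_X$ choose a uniform cell and then a uniform point $(\omega,\tilde\omega)$ in it.

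In each cell, regard the $\omega$-cylinder as the root of a tree, and split each node of generation $k-1$ into $b_k$ equal cylinders. Give each node other than the root an independent uniform digit in $\{0,\dots,A-1\}$. Put

$$T(\omega)=\Delta\sum_{k=1}^JA^{-k}d_k(\omega),$$

where $d_k(\omega)$ is the digit of the node of generation $k$ containing $\omega$. Independently on each cell, with a uniform sign, let

$$f_0=\pm\big(2\Delta+T(\omega)+U(\omega,\tilde\omega)\big).$$

Put $n=m/D$, and mark each sample independently with probability $q$. Unmarked samples have $t=0$ and $\sigma=S:=50\Delta\sqrt n$. The function $U$ and the marked samples are defined by the first applicable case.

- (a) If $w=\tau$, take $U=0$, $t=0$ and $\sigma=\tau$.
- (b) If $w=\varepsilon$, take $U=0$, $\sigma=0$ and $t$ uniform on $[-\varepsilon,\varepsilon]$.
- (c) If $w=q^{1/(2+s)}\Delta$, take $t=\sigma=0$ and $U=u(\omega)+\tilde u(\tilde\omega)$. In each cell, $u$ and $\tilde u$ take independent uniform values in $[0,w]$ on $M$ equal subcylinders, where $M$ is the largest power of two not exceeding $(\Delta/w)^s$.

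Assumption A3 holds in each case. Lemma 5.1 and (5.1) give $\|f_0\|_{K_s}\lesssim\ell\Delta D^{1/s}$, so A1 holds for a suitable $D\asymp(\ell\Delta)^{-s}$. The hypothesis on $m$ becomes

$$n\lesssim c\,q^{-4/3}(w/\Delta)^{2(1-s)_+/3}\ell^{-2/3}.\tag{5.2}$$

On the cells, $2\Delta\le|f_0|\le5\Delta$, while $\varepsilon+\Delta<2\Delta$. A successful prediction must therefore have the sign of its cell. Fix a cell $Q$ and the signal on the other cells. Let $P_\pm$ be the law of $\mathbf z$ given the sign on $Q$. It suffices to prove $\mathrm{TV}(P_+,P_-)\le1/2$. This is clear if $n<1/8$, since $Q$ then contains no sample with probability at least $7/8$. So assume $n\ge1/8$, which gives $S\ge17\Delta$.

*Step 2: comparison with pure noise.* Let $P_0$ be the law in which all labels in $Q$ are independent $N(0,S^2)$. By symmetry, it is enough to show $\mathrm{TV}(P_+,P_0)\le1/4$.

Obtain $\tilde P$ from $P_+$ by giving the unmarked labels in $Q$ the law $N(0,S^2)$. The Kullback–Leibler divergence between these two laws is at most $25n\Delta^2/(2S^2)=1/200$. By Pinsker's inequality, $\mathrm{TV}(P_+,\tilde P)\le1/20$.

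In case (c), view each input in $Q$ as an edge joining its two subcylinders, in a bipartite multigraph with $M+M$ vertices. Call a set of samples in $Q$ *regular* if its edges form a forest. In cases (a) and (b), call every set regular. Subsets of regular sets are regular.

Let $G$ be the set of marked samples in $Q$. In case (c), the expected number of cycles in $G$ is at most $\sum_{j\ge1}(nq/M)^{2j}$. By (5.2), $nq\lesssim c\,q^{-s/(2+s)}\lesssim cM$. Hence $G$ is regular with probability at least $0.99$.

Given $T$ and the inputs of a regular set of marked samples, the variables $y_i-2\Delta-T(\omega_i)$ have a joint density bounded by $\prod_iC_0\varphi_w(\cdot)$, with $C_0$ absolute. This is clear in cases (a) and (b). In case (c), order the edges so that each has a vertex not used by the earlier ones. The density is then seen to be at most $\prod_iw^{-1}\mathbf 1_{[0,2w]}$.

For regular $G$, let $p_G$ be the joint density of its labels given the inputs. Put

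$$\Lambda_G=\frac{p_G}{\prod_{i\in G}\varphi_S(y_i)},\qquad\Lambda=\mathbb E_G\big[\Lambda_G\mathbf 1\{G\text{ regular}\}\big],$$

where $\mathbb E_G$ averages over the marks. Then $\tilde P\ge\Lambda P_0$ and $\mathbb E_0\Lambda\ge0.99$, so

$$\mathrm{TV}(\tilde P,P_0)\le\mathbb E_0(1-\Lambda)_+\le(\mathbb E_0\Lambda^2-0.98)^{1/2}.$$

The right side is below $1/5$ if $\log\mathbb E_0\Lambda^2\le0.01$. It remains to prove this inequality.

*Step 3: the second moment.* Let $G,G'$ be independent markings. If both are regular, integrating out the labels outside $G\cap G'$ shows that $\Lambda_G\Lambda_{G'}$ and $\Lambda_{G\cap G'}^2$ have the same $P_0$-expectation given the inputs. The size of $G\cap G'$ is binomial with parameters $m$ and $q^2/D$. Therefore

$$\mathbb E_0\Lambda^2\le\sum_{k\ge0}\frac{(nq^2)^k}{k!}\,\mathbb E\Big[\mathbf 1\{\text{regular}\}\int\frac{p_{\{1,\dots,k\}}(y)^2}{\prod_i\varphi_S(y_i)}\,dy\Big],\tag{5.3}$$

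where the expectation is over $k$ independent inputs in $Q$.

Let $\chi$ be the uniform density on $[0,h]$. Since $h\le w\le\Delta\le S/17$, for $|a|\le3\Delta$ we have

$$\frac{\varphi_w(y-a)}{\sqrt{\varphi_S(y)}}\lesssim\frac{\sqrt S}w\,e^{-(y-a)^2/(4w^2)}\lesssim\sqrt S\,(\chi*\varphi_{2w})(y-a).$$

Convolution with a probability density does not increase the $L^2$ norm. Hence, with $C_1$ absolute, the integral in (5.3) is at most

$$(C_1S)^k\int\Big(\mathbb E_T\prod_{i=1}^k\chi\big(y_i-T(\omega_i)\big)\Big)^2dy.$$

Let $T'$ be an independent copy of $T$, and let $Z$ be the number of nodes of generation $J$ on which $T=T'$. The values of $T$ lie in $h\mathbb Z$, so two of the translates of $\chi$ above are either equal or orthogonal. The expectation in (5.3) is thus at most $(C_1S/h)^k\,\mathbb E(Z/N_J)^k$. We obtain

$$\mathbb E_0\Lambda^2\le\mathbb Ee^{\theta Z},\qquad\theta:=50C_1n^{3/2}q^2A^J/N_J.\tag{5.4}$$

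*Step 4: the overlap.* We have $T=T'$ on a node of generation $J$ exactly when all digits on the path to it agree. So $Z$ is the last generation of a branching process with offspring laws $\mathrm{Bin}(b_k,1/A)$. It follows that $\log\mathbb Ee^{\theta Z}=a_J$, where $a_0=\theta$ and

$$a_{k+1}=b_{J-k}\log\big(1+(e^{a_k}-1)/A\big).$$

As long as $a_k<1$, the inequality $e^{a_k}-1\le a_k/(1-a_k)$ gives

$$\frac1{a_{k+1}}\ge\frac Ab\Big(\frac1{a_k}-1\Big).$$

The ratio $A/b$ equals $2$, $1$ or $1/2$ according as $s<1$, $s=1$ or $s>1$. Induction gives, respectively,

$$\frac1{a_J}\ge\frac1\theta,\qquad\frac1{a_J}\ge\frac1\theta-J,\qquad\frac1{a_J}\ge\frac1{2^J\theta}-1,$$

provided the right side is at least $2$. By (5.1), (5.2) and (5.4), the respective quantities $\theta$, $(J+1)\theta$ and $2^J\theta$ are $O(c^{3/2})$. Thus $a_J\le0.01$ for small $c$, as required. □

The two propositions together give the lower bound.

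**Theorem 5.1** *Let $0<s<2$ and $K=K_s$. Let $\ell=\log(e/q)$ if $s=1$ and $\Delta>v$, and $\ell=1$ otherwise. There is $c=c(s)>0$ such that, whenever $\Delta\le c/\ell$ and*

$$m\le c\,m_*(\Delta)/\ell^{5/3},$$

*every estimator has $\mathcal R(f_{\mathbf z},\Delta)\ge1/8$ for some distribution satisfying* A1 *and* A3*. This holds even if the estimator knows $\varepsilon$, $\tau$, $q$, $\Delta$ and $\rho_X$.*

Finally we return to SVMR. The next theorem covers the insensitive loss of every width, as well as the absolute and Huber losses.

**Theorem 5.2** *Let $0<s<2$ and $K=K_s$. There is $c'=c'(s)>0$ with the following property. Suppose that $\Delta\le c'$ and*

$$m\le c'\Delta^{-s}q^{-2}\big(1+\tau^2/\Delta^2\big).$$

*Then, for every nonconstant even convex Lipschitz $V$ and every $\lambda>0$, the solution of* (1.1) *has $\mathcal R(f_{\mathbf z,\lambda},\Delta)\ge1/8$ for some distribution satisfying* A1 *and* A3*. The same holds after projecting $f_{\mathbf z,\lambda}$ onto any interval $[-R,R]$ with $R>0$.*

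*Proof* Take $D$, $\rho_X$ and $F$ as in Proposition 5.1, and put $n=m/D$. By (3.1), there is $q_0=q_0(s)\le1/2$ such that Theorem 5.1, with $q_0$ in place of $q$, covers all $m\le10^4D$ when $c'$ is small. Assumption A3 with $q_0$ implies A3 with every smaller $q$. If $q\ge q_0$, the whole assertion follows from Theorem 5.1 for small $c'$. We may therefore assume $q\le1/2$ and $n\ge10^4$.

Use the $0$-admissible noise $qN(0,\tau^2)+(1-q)N(0,S^2)$, with $S$ large. As in Proposition 5.1, it suffices to show that the sign of $F$ is missed with probability at least $1/4$ at each design point $x_0$. Projection does not change the sign of the estimate.

Rescale $V$ and $\lambda$ so that the left derivative $V'_-$ tends to $\pm1$ at $\pm\infty$. Define

$$\Phi(u):=\min_{f(x_0)=u}\Big\{\sum_{x_i\ne x_0}V\big(y_i-f(x_i)\big)+m\lambda\|f\|_K^2\Big\}.$$

This function is convex, and $f_{\mathbf z,\lambda}(x_0)$ is the unique minimizer of $\Phi(u)+\sum_{x_i=x_0}V(y_i-u)$. Hence

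$$f_{\mathbf z,\lambda}(x_0)>0\iff\sum_{x_i=x_0}V'_-(y_i)>\Phi'_+(0).\tag{5.5}$$

The threshold does not depend on the labels at $x_0$.

Condition on all inputs, all mixture indicators, and the labels at the other points. Let $n_1$ and $n_2$ be the numbers of samples at $x_0$ from the narrow and the wide component. Couple the cases $F(x_0)=\pm3\Delta$ by using the same noise.

The narrow component contributes amounts $W_+\ge W_-$ to the sum in (5.5). Since $|V'_-|\le1$, the total variation distance between $N(\pm3\Delta,\tau^2)$ gives

$$\mathbb E(W_+-W_-)\le5\kappa n_1,\qquad\kappa:=\min\{1,\Delta/\tau\}.$$

With probability tending to one as $S\to\infty$, the wide component contributes, in both cases, an amount within $1$ of the same sum of $n_2$ independent signs. This sum is independent of $W_\pm$, and its atoms are at most $(n_2+1)^{-1/2}$. The two unconditional probabilities of (5.5) therefore differ by at most

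$$\mathbb E\frac{5\kappa n_1+3}{\sqrt{n_2+1}}+o(1)\le\big(5\kappa(1+nq)+3\big)\sqrt{2/n}+o(1).$$

Here we used the Cauchy–Schwarz inequality, $\mathbb En_1^2\le(1+nq)^2$ and $\mathbb E(n_2+1)^{-1}\le2/n$.

By hypothesis, $n\kappa^2q^2\lesssim c'$. Since $n\ge10^4$, the difference is below $1/2$ for small $c'$ and large $S$. The sign is then missed with probability at least $1/4$. □

**Remark** Solving $m_*(\Delta)=m$ gives the following learning rates. For $0<s<2$ they are optimal in the sense of Theorem 5.1.

| Range | Rate $\Delta$ |
|---|---|
| $\max\{\varepsilon,\Delta\}\le\tau$ | $\big(\tau^2/(mq^{4/3})\big)^{1/(2+s)}$ |
| $\tau\le\Delta\le q\varepsilon$ | $(mq^2)^{-1/s}$ |
| $\max\{\tau,q\varepsilon\}\le\Delta\le\varepsilon$ | $\big(\varepsilon^2/(m^3q^4)\big)^{1/(2+3s)}$ |
| $v<\Delta$, $s\ge1$ | $(mq^{4/3})^{-1/s}$ |
| $q^{1/(2+s)}\Delta\le v<\Delta$, $s<1$ | $\big(v^{2-2s}/(m^3q^4)\big)^{1/(2+s)}$ |
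| $v<q^{1/(2+s)}\Delta$, $s<1$ | $\big(mq^{(2+2s)/(2+s)}\big)^{-1/s}$ |

Whenever $\varepsilon\le\max\{\tau,\Delta\}$, the sample size in Theorem 5.2 exceeds $m_*(\Delta)$ by a factor at least of order $q^{-2/3}$. As $q\to0$, the two are of the same order only if $\tau\lesssim\Delta\lesssim q\varepsilon$. So when accurate labels are rare, SVMR can be minimax optimal in the noise model of [13] only if the random means are spread widely compared with both $\tau$ and the desired accuracy.
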